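\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\argmax}{\operatornamewithlimits{argmax}}
\newcommand{\eps}{\varepsilon}

\title{A pseudo-count approach for robust estimation of isoform expression with arbitrary gene structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Estimates of isoform expression from RNA-Seq are distorted by read biases and by transcripts missing from the annotation. The L1-penalized likelihood of Jiang and Salzman addresses both, but it is not concave, and their consistency result covers a single isoform. We show that, once pseudo-counts are added, every stationary point satisfies an oracle inequality, with no condition on the gene structure or on the ratios between abundances. We assume that the random log-biases of the $J$ read types are independent and have median zero with a fixed margin. They need not be sparse or have moments. With high probability, the total error of the fitted read rates, on a truncated logarithmic scale, is at most a constant times the sum of three terms: the misfit of the annotation, $I^2\ln J$ for $I$ isoforms, and a term that is small when expected counts are large. Missing transcripts add at most one to the misfit for each read type they touch, however highly they are expressed. An EM algorithm attains this bound in time polynomial in the number of reads. The order $I^2$ cannot be improved for all local maxima, but a second polynomial-time algorithm reduces it, in expectation, to the optimal order $I$ up to two logarithmic factors.
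\end{abstract}

\section{Introduction}

Most human genes are spliced into several transcript isoforms \citep{Wang2008}, and RNA-Seq is the standard assay for measuring their abundances. The usual statistical model treats read counts as Poisson variables whose means are nonnegative linear combinations of the abundances \citep{Jiang2009,Salzman2011}. See \citet{Pachter2011} for a review.

Real data depart from this model in two ways. Library preparation and mapping multiply the rates of individual reads by unknown factors \citep{Li2010}, and unannotated transcripts contribute reads that the model cannot explain \citep{Pyrkosz2013}. \citet{Jiang2013} proposed to absorb both effects with one L1-penalized bias parameter per read type. They proved consistency for one isoform with nonnegative log-biases. With several isoforms the objective is only biconcave. Its local maxima are hard to control, because the sampling rate matrix can be singular or nearly so and the abundances can differ by many orders of magnitude.

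General results on robust regression do not cover this situation. Guarantees for stationary points of nonconvex losses rely on curvature or tail conditions on the design \citep{Loh2017,Mei2018}. The $\rho$-estimators of \citet{Baraud2020} satisfy a Hellinger oracle inequality for every design, but come without a polynomial-time algorithm. For linear regression with an arbitrary design, \citet{Chen2021} give a polynomial-time method whose error bound contains terms that grow with the range of the means. \citet{Diakonikolas2021} avoid this dependence for noiseless responses, with a sample size roughly cubic in the dimension. Both of these algorithms require outliers to fall at random places, which reads from a missing transcript do not. For outliers at arbitrary places there are hardness results \citep{Hardt2013}.

This paper shows that nonnegativity of the sampling rates can take the place of conditions on the design. We allow arbitrary missing transcripts together with independent biases of median zero, subject to the margin condition (\ref{margin}), and we measure the relative error of the fitted read rates. After pseudo-counts are added to the penalized likelihood, all its stationary points satisfy an oracle inequality (Theorem~\ref{landscape}). A one-pass algorithm based on the same scores satisfies one with nearly optimal dependence on the number of isoforms (Theorem~\ref{onepass}). Both bounds are informative when most expected counts are large. We also show that the number of pseudo-counts is necessary up to a logarithm, and that tolerating arbitrarily lost reads as cheaply as extra reads is NP-hard.

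\section{A pseudo-count approach}

\subsection{The Model}

We use the notation of \citet{Jiang2013}. A gene has $I$ annotated isoforms and $J$ read types, which may be categories obtained by collapsing. The sampling rate matrix $A=(a_{ij})$ is any nonnegative $I\times J$ matrix with no zero row or column. An abundance vector $\theta$ predicts the rate
$$m_j(\theta)=\sum_{i=1}^I\theta_ia_{ij}$$
for read type $j$. We fix an upper bound $U$ for the abundances, which may be very crude, and a number $N\geq2$ such that $m_j(2U,\ldots,2U)\leq N$ for all $j$.

We do not assume that the annotation is correct. The true rates are arbitrary numbers $\mu_j>0$, and the counts follow
\begin{equation}\label{data}
n_j\,|\,\xi_j\sim\text{Poisson}(\mu_je^{\xi_j}),
\end{equation}
where the pairs $(\xi_j,n_j)$ are independent over $j$. The laws of the log-biases $\xi_j$ are unknown and may differ. We require that, for some $\gamma\in(0,1/2]$ and $\sigma_j\in[0,1]$,
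\begin{equation}\label{margin}
\max\{\PP(\xi_j>x),\PP(\xi_j<-x)\}\leq\frac12-\gamma\min\left(1,\frac{x}{\sigma_j}\right)\quad\text{for all }x>0,
\end{equation}
with $x/0=\infty$. Thus zero is the median of $\xi_j$, with margin $\gamma$. Sparse bias, meaning $\PP(\xi_j\neq0)\leq1/2-\gamma$, is covered by $\sigma_j=0$. Positive $\sigma_j$ allow every read type to be biased. Our estimators use $\gamma$ but not the $\sigma_j$.

The misfit of the annotation is
\begin{equation}\label{misfit}
\Delta=\min_{\theta\in[0,U]^I}\sum_{j=1}^J\left|\frac{m_j(\theta)}{\mu_j}-1\right|.
\end{equation}
In particular, suppose that
\begin{equation}\label{missing}
\mu_j=m_j(\theta)+u_j,\qquad\theta\in(0,U]^I,
\end{equation}
where $u_j\geq0$ comes from missing transcripts. Then $\Delta$ is at most the \emph{unannotated share} $S=\sum_ju_j/\mu_j$, to which each read type contributes at most one.

Let $d(x,y)=\min\{1,|\ln(x/y)|\}$ and $\phi_j(v)=v^2/(|v|+\sigma_j)$, with $\phi_j(0)=0$. The error of an estimate $\hat\theta$ is
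$$L(\hat\theta)=\sum_{j=1}^J\phi_j(d_j),\qquad d_j=d(m_j(\hat\theta),\mu_j).$$
It equals $\sum_jd_j$ when all $\sigma_j=0$, and it is always at least $\frac12\sum_jd_j^2$. We work with rates because $\theta$ need not be identifiable. Proposition~\ref{optimal} relates this error to the abundances.

The objective of \citet{Jiang2013} is
$$f(\theta,b)=\sum_{j=1}^J\left\{n_j\ln\left(m_j(\theta)e^{b_j}\right)-m_j(\theta)e^{b_j}-\lambda|b_j|\right\}.$$
We take a nonrandom $\lambda\geq1$ and give each isoform $\lambda\kappa$ pseudo-counts:
\begin{equation}\label{objective}
F(\theta)=\max_bf(\theta,b)+\lambda\kappa\sum_{i=1}^I\ln\theta_i,\qquad\theta\in(0,2U]^I.
\end{equation}
Pseudo-counts are familiar from Dirichlet priors on abundances \citep{Glaus2012}. Here their purpose is to remove inaccurate local maxima.

\subsection{Optimization}

In this section we give two algorithms. Define the clipped residual and the share of isoform $i$ in read type $j$ by
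$$\psi_j(x)=\max\left\{-1,\min\left(1,\frac{n_j-x}{\lambda}\right)\right\},\qquad\pi_{ij}=\frac{\theta_ia_{ij}}{m_j(\theta)}.$$
The soft thresholding formula of \citet{Jiang2013} says that the maximum over $b$ is attained at
\begin{equation}\label{bstep}
m_j(\theta)e^{b_j}=n_j-\lambda\psi_j(m_j(\theta)).
\end{equation}
After substitution, the $j$-th term of $f$ is a continuously differentiable function of $x=m_j(\theta)$ with derivative $\lambda\psi_j(x)/x$. Hence $\theta_i\,\partial F/\partial\theta_i=\lambda G_i(\theta)$, where
$$G_i(\theta)=\kappa+\sum_{j=1}^J\pi_{ij}\psi_j(m_j(\theta)).$$
We call $\theta$ \emph{nearly stationary} if
\begin{equation}\label{stationary}
G_i(\theta)\geq-\kappa/2\ \text{ for all }i,\qquad G_i(\theta)\leq\kappa/2\ \text{ whenever }\theta_i<U.
\end{equation}
Every stationary point of $F$ on its domain is nearly stationary, and so is every local maximum.

The first algorithm is that of \citet{Jiang2013}, with pseudo-counts in the M-step and without median centering.

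\begin{algorithm}\label{EM}
Start from $\theta=(2U,\ldots,2U)$. Until $(\ref{stationary})$ holds, compute $b$ from $(\ref{bstep})$ and update all abundances by
$$\theta_i\leftarrow\min\left\{2U,\ \frac{\lambda\kappa+\sum_jn_j\pi_{ij}}{\sum_ja_{ij}e^{b_j}}\right\}.$$
\end{algorithm}

\begin{proposition}\label{stopping}
Let $\kappa>0$ and $n_+=\sum_jn_j$. For any counts, Algorithm~\ref{EM} stops after at most $16J(1+\ln N)(\lambda\kappa+n_+)/(\lambda\kappa^2)$ updates, each of which takes $O(IJ)$ operations.
\end{proposition}

The second algorithm uses one count at a time. The read types not yet used restrain each step, with a weight that grows over time. Let $B(y)=y-1-\ln y$.

\begin{algorithm}\label{online}
Set $\lambda=1$, $T=\lceil J/2\rceil$, $\eta=\gamma/\{1280J\ln(N+1)\}$ and $\Omega=[U/(NJ),U]^I$. Start from $\theta^{(1)}=(U,\ldots,U)$ and $V_1=\{1,\ldots,J\}$. For $t=1,\ldots,T$, draw $j$ uniformly from $V_t$, put $V_{t+1}=V_t\setminus\{j\}$, and compute
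$$\theta^{(t+1)}=\argmax_{\theta\in\Omega}\left\{\frac{\psi_j(m_j(\theta^{(t)}))}{m_j(\theta^{(t)})+1}\,m_j(\theta)-D_t(\theta,\theta^{(t)})\right\},$$
where
$$D_t(\theta,\theta')=\eta t\sum_{k\in V_t}B\left(\frac{m_k(\theta)+1}{m_k(\theta')+1}\right)+4\sum_{i=1}^IB\left(\frac{\theta_i}{\theta_i'}\right).$$
Return one of $\theta^{(1)},\ldots,\theta^{(T)}$, chosen uniformly at random.
\end{algorithm}

Each step maximizes a smooth concave function over a box.

\subsection{Statistical Properties}

Throughout, $C$ denotes a constant that depends only on $\gamma$ and may change from line to line. Sequencing depth enters through
$$\eps_j=\min\left\{1,\frac1{\sqrt{\mu_j}}+\frac\lambda{\mu_j}\right\},\qquad\eps_+=\sum_{j=1}^J\eps_j.$$
Our first result also allows some counts to be altered by an adversary who has seen all the data.

\begin{theorem}\label{landscape}
Assume $(\ref{data})$ and $(\ref{margin})$. Let $0<\delta<1$, let $s,s'\geq0$ be integers, and let
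$$\kappa\geq\frac{2I\ln(3J)+\ln(2/\delta)}{\gamma}+4s'.$$
With probability at least $1-\delta$, for every way of raising at most $s$ counts and lowering at most $s'$ counts, every nearly stationary point $\hat\theta$ of the resulting objective satisfies
$$L(\hat\theta)\leq C\left(\Delta+s+\kappa I+\eps_+\right).$$
\end{theorem}

The bound involves neither $U$ nor any condition number of $A$. Take $s=s'=0$, $\delta=1/J$ and the smallest permitted $\kappa$, with $\gamma$ fixed. Then the average error $L(\hat\theta)/J$ tends to zero in probability, uniformly over local maxima, for any sequence of genes in which $\Delta$, $\eps_+$ and $I^2\ln J$ are all $o(J)$.

Intuitively, the influence of read type $j$ on a move from $\hat\theta$ towards $\theta$ is proportional to $m_j(\theta)/m_j(\hat\theta)-1$. Because $A$ is nonnegative, this lies between $-1$ and $\max_i\theta_i/\hat\theta_i$. The lower limit caps the damage done by extra reads. The upper limit is large only if some isoform is greatly underestimated, and the pull of the pseudo-counts then grows by the same factor.

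\begin{theorem}\label{onepass}
Assume $(\ref{data})$ and $(\ref{margin})$. The output of Algorithm~\ref{online} satisfies
$$\E L(\hat\theta)\leq C\left\{\Delta+I\ln(3J)\ln(N+1)+\eps_+\right\}.$$
The same bound holds for an implementation that uses a number of arithmetic operations polynomial in $I$, $J$ and $\ln N$.
\end{theorem}

The next three propositions describe how far these bounds could be improved.

\begin{proposition}\label{optimal}
\begin{enumerate}
\item[(a)] Under $(\ref{missing})$ with all $\sigma_j=0$, every positive $\hat\theta$ satisfies
$$\sum_jd(m_j(\hat\theta),m_j(\theta))\leq L(\hat\theta)+2S.$$
\item[(b)] For any $A$, let $\theta,\theta'\in(0,U]^I$ satisfy $\sum_jd(m_j(\theta'),m_j(\theta))\leq S$. Then one vector $\mu$ has the form $(\ref{missing})$ for both $\theta$ and $\theta'$, each with unannotated share at most $S$.
\item[(c)] For $J\geq I\geq2$ there is a gene for which every estimator has $\E L(\hat\theta)\geq(I-1)/4$ under some model with $\gamma=1/4$, all $\sigma_j=0$, $\Delta=0$ and $\eps_+\leq1$.
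\end{enumerate}
\end{proposition}

Parts (a) and (b) give optimality gene by gene. Suppose that bias is sparse and that $S$ dominates the other terms in Theorem~\ref{landscape}. Then every local maximum is an abundance vector that no method could tell apart from $\theta$ if an unannotated share $CS$ were allowed. Part (c) shows that the middle term of Theorem~\ref{onepass} is optimal up to its logarithms.

\begin{proposition}\label{necessary}
Let $I\geq12$, $J\geq100I^2$, $\lambda\geq1$ and $\kappa\geq0$. There are a gene, a bound $U$ and a model with $\gamma=1/4$, all $\sigma_j=0$, $\Delta=0$ and $\eps_+\leq1$ for which, with probability at least $1/8$, $F$ has a local maximum $\hat\theta$ with
$$L(\hat\theta)\geq\begin{cases}J/20&\text{if }\kappa\leq(I-2)/10,\\ I^2/30&\text{otherwise.}\end{cases}$$
\end{proposition}

So the choice of $\kappa$ and the resulting term $I^2\ln J$ in Theorem~\ref{landscape} are both sharp up to the logarithm. The case $\kappa=0$ is the original penalized likelihood.

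Finally, the misfit (\ref{misfit}) is asymmetric. It charges at most one for a read type with too many reads, but it can charge much more for one with too few. The symmetric guarantee is computationally hard.

\begin{proposition}\label{hard}
Let $\lambda=1$ and $\xi_j=\sigma_j=0$ for all $j$. Unless $\mathrm{NP}=\mathrm{RP}$, for no constant $c\geq1$ is there a randomized estimator, running in time polynomial in $I$, $J$, $N$ and $n_+$, that satisfies
$$L(\hat\theta)\leq c\Big\{\inf_{\theta\in(0,U]^I}\sum_jd(m_j(\theta),\mu_j)+\big(I\ln(JN)\big)^c+\eps_+\Big\}$$
with probability at least $2/3$ for all zero-one matrices $A$, all $U$ and all $\mu$.
\end{proposition}

\section{Examples}

In this section we illustrate the assumptions and describe the gene behind Proposition~\ref{necessary}.

\begin{example}
In the third simulation of \citet{Jiang2013}, a log-bias is zero with probability $0.9$ and is otherwise centered normal. Condition $(\ref{margin})$ holds with $\gamma=0.45$ and $\sigma_j=0$. If instead every $\xi_j$ is standard Cauchy, it holds with $\gamma=1/4$ and $\sigma_j=1$.
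\end{example}

In the second case no read type is unbiased and no count has a finite mean, yet both theorems apply.

\begin{example}
Suppose that bias is sparse, that missing transcripts touch $q$ read types, and that isoform $i$ is the only annotated source of $J_i$ read types. Take $s=s'=0$. On the event of Theorem~\ref{landscape}, Proposition~\ref{optimal}(a) gives
$$d(\hat\theta_i,\theta_i)\leq C(q+\kappa I+\eps_+)/J_i.$$
\end{example}

This bound does not deteriorate when the missing transcripts, or the other isoforms, are far more abundant than isoform $i$.

\begin{example}\label{trap}
Let $k=I-2$, $K=1000J$, $U=K^2$ and $M=\lceil\kappa\rceil+2$. Write the abundances as $x,y,z_1,\ldots,z_k$, all with true value $1$. Up to a common depth factor, the read types are as follows, for $l=1,\ldots,k$.
\begin{center}\upshape
\begin{tabular}{lll}
\hline
Group & Rate & Number of read types\\
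\hline
$\mathsf A$ & $y$ & all remaining\\
$\mathsf B$ & $x+y$ & $\lfloor J/6\rfloor$\\
$\mathsf C_l$ & $z_l$ & $M$\\
$\mathsf D_l$ & $x+y/K+z_l/K^2$ & $3M$\\
$\mathsf E_l$ & $x+z_l/K^4$ & $1$\\
\hline
\end{tabular}
\end{center}
Each $\mathsf E_l$ has bias factor $K^{-3}$ with probability $1/4$. There is no other bias.
\end{example}

When $\kappa$ is small, a local maximum can overestimate $z_l$ exactly when $\mathsf E_l$ is unbiased. The estimate of $x$ is then governed by biased read types alone, and all of group $\mathsf B$ is fitted wrongly.

\section{Discussion}

The proofs build on several earlier ideas. The link between penalized case parameters and clipped residuals is discussed by \citet{She2011}. Inequality (\ref{key}) below is a relative of the proportional fairness inequality of \citet{Kelly1997}. Integrating a uniform bound over halfspaces is also used by \citet{Diakonikolas2021}. Algorithm~\ref{online} is a form of mirror descent with a logarithmic kernel, as used for Poisson problems by \citet{Bauschke2017}, and its growing weight follows \citet{Hazan2007}. Online updates reweighted by the current prediction have been used for noisy halfspaces by \citet{Chandrasekaran2024} and \citet{Diakonikolas2024}. What is new here is that logarithmic terms and nonnegativity together control the influence of all read types, for every design and under misspecification.

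The proof of Theorem~\ref{landscape} uses stationarity only through (\ref{key}). That inequality also holds at a stationary point of $F$ over any convex set whose closure contains the comparison vector $\theta$, since $\sum_iG_i(\hat\theta)(\theta_i/\hat\theta_i-1)\leq0$ there. Convex constraints, such as conservation of flow in a splice graph, can therefore be imposed, with $\Delta$ minimized under the same constraints.

Our results have limitations. Biases at neighboring positions are dependent in practice, so read types may need to be collapsed before independence is plausible. The average $\eps_+/J$ does not decrease with $J$ at fixed coverage, and we do not claim that this term is optimal. The data-dependent choice $\lambda=(\max_jn_j)^{1/2}$ is not covered. Our constants are conservative, and we have not evaluated the algorithms on data.

\section*{Appendix}
\setcounter{equation}{0}
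\setcounter{theorem}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thetheorem}{A.\arabic{theorem}}

\begin{proof}[Proof of Proposition~\ref{stopping}]
At the current $\theta$, put $P_i=\lambda\kappa+\sum_jn_j\pi_{ij}$ and $Q_i=\theta_i\sum_ja_{ij}e^{b_j}$. By (\ref{bstep}), $P_i-Q_i=\lambda G_i$. Keeping $b$ fixed and applying Jensen's inequality, we get for $\theta_i'=y_i\theta_i$
$$F(\theta')-F(\theta)\geq\sum_i\{P_i\ln y_i-Q_i(y_i-1)\}.$$
The update maximizes each summand subject to $\theta_i'\leq2U$, so every summand is nonnegative.

Suppose that (\ref{stationary}) fails at $i$. Let $z=\pm\lambda\kappa/(4P_i)$ have the sign of $G_i$. Then $|z|\leq1/4$, and $y_i=1+z$ is feasible because $\theta_i<U$ when $z>0$. Since $\ln(1+z)\geq z-z^2$, the update increases $F$ by at least
$$\lambda G_iz-P_iz^2\geq\frac{(\lambda\kappa)^2}{16P_i}\geq\frac{(\lambda\kappa)^2}{16(\lambda\kappa+n_+)}.$$

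Every feasible point is coordinatewise below the starting point, so the pseudo-count term never exceeds its initial value. As $-\lambda\psi_j(x)\leq\min(x,\lambda)$, the term of read type $j$ exceeds its initial value by at most $\int_0^N\min(x,\lambda)x^{-1}dx\leq\lambda(1+\ln N)$. Dividing $\lambda J(1+\ln N)$ by the gain per update gives the bound.
\end{proof}

\subsection*{Proof of the oracle inequalities}

Fix a minimizer $\theta$ in (\ref{misfit}). Write $m_j=m_j(\theta)$ and $e_j=m_j/\mu_j-1$, so that $\Delta=\sum_j|e_j|$. Let $\Psi_j(x)=\E\psi_j(x)$ under (\ref{data}). Both $\psi_j$ and $\Psi_j$ are nonincreasing.

Call $j$ \emph{deep} if $\mu_j\geq400\lambda/\gamma$, and \emph{shallow} otherwise. A shallow read type has $\eps_j\geq\gamma/400$ and $m_j/\lambda\leq(400/\gamma)(1+|e_j|)$. Therefore
\begin{equation}\label{shallow}
1+m_j/\lambda\leq C(|e_j|+\eps_j)\quad\text{for shallow }j.
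\end{equation}
The function $\phi_j$ is even, increasing in $|v|$ and 1-Lipschitz, and $\phi_j(2v)\leq4\phi_j(v)$. Also $d(1+v,1)\leq2|v|$ for $v>-1$. Hence, for $-1<v\leq3$,
\begin{equation}\label{phi}
v^2\leq4\phi_j(v),\qquad\phi_j(d(1+v,1))\leq4\phi_j(v).
\end{equation}

\begin{lemma}\label{count}
The signs in $\{-,0,+\}$ of $H$ affine functions on $\mathbb R^I$ form at most $(2H+1)^I$ patterns.
\end{lemma}

\begin{proof}
This is the standard count for hyperplane arrangements. A new function splits a sign class only if its zero hyperplane meets that class, and then into at most three parts. So the largest number of patterns satisfies $c(H,I)\leq c(H-1,I)+2c(H-1,I-1)$, with $c(0,I)=c(H,0)=1$. The bound follows by induction.
\end{proof}

\begin{lemma}\label{drift}
For every $j$ and $-1<v\leq3$,
$$v\,\Psi_j\left(\frac{\mu_j}{1+v}\right)\geq\frac\gamma8\phi_j(v)-32\eps_j.$$
If $j$ is deep, then also $\Psi_j(\mu_j/4)\geq\gamma$.
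\end{lemma}

\begin{proof}
Drop the index $j$, and put $x=\mu/(1+v)$ and $h=|v|/16$. The left side is always at least $-|v|\geq\gamma\phi(v)/8-2|v|$. This proves the first claim if $\eps=1$ or $\mu h<\lambda$. Assume now that $\eps<1$ and $\lambda\leq\mu h$.

If $v>0$, then $x+\lambda\leq\mu(1-3h)$. Given $\xi\geq-h$, the count is stochastically at least a Poisson variable $Y$ with mean $\mu(1-h)$. Since $\E|Y-\E Y|\leq\sqrt\mu$, we have $\PP(Y<x+\lambda)\leq1/(2h\sqrt\mu)$.

If $v<0$, then $x-\lambda\geq\mu(1+15h)$. Given $\xi\leq h$, the count is stochastically at most a Poisson variable $Y$ with mean $\mu(1+2h)\leq2\mu$. In the same way, $\PP(Y>x-\lambda)\leq1/(2h\sqrt\mu)$.

In both cases (\ref{margin}) shows that $\psi(x)$ equals the sign of $v$ with probability at least $1/2+\gamma\min(1,h/\sigma)-1/(2h\sqrt\mu)$. Thus
$$v\Psi(x)\geq2\gamma|v|\min(1,h/\sigma)-\frac{16}{\sqrt\mu}\geq\frac\gamma8\phi(v)-16\eps.$$

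For the second claim, $\xi\geq-1$ has probability at least $1/2+\gamma$. Given this event, the count is stochastically at least Poisson with mean $\mu/3$. Since $\mu/4+\lambda\leq\mu/3-\mu/24$, Chebyshev's inequality bounds the conditional probability of $n<\mu/4+\lambda$ by $192/\mu\leq\gamma/2$. Hence $\PP(\psi(\mu/4)=1)\geq(1+\gamma)/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{landscape}]
Let $\psi_j$ refer to the original counts and $\tilde\psi_j$ to the altered counts. Put
$$\hat m_j=m_j(\hat\theta),\qquad r_j=\frac{m_j}{\hat m_j}-1,\qquad\rho_i=\frac{\theta_i}{\hat\theta_i},\qquad\rho=\max_i\rho_i,$$
and $\Lambda=2I\ln(3J)+\ln(2/\delta)$. Nonnegativity of $A$ gives $0\leq m_j/\hat m_j\leq\rho$.

\emph{Step 1: stationarity.} Since $\sum_i\pi_{ij}(\rho_i-1)=r_j$ at $\hat\theta$,
$$\sum_j\tilde\psi_j(\hat m_j)r_j=\sum_i(\kappa-G_i)(1-\rho_i).$$
By (\ref{stationary}), a term with $\rho_i\leq1$ is at most $3\kappa/2$. If $\rho_i>1$, then $\hat\theta_i<U$, and the term is at most $-\kappa(\rho_i-1)/2$. Therefore
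\begin{equation}\label{key}
\sum_j\tilde\psi_j(\hat m_j)r_j\leq2\kappa I-\kappa\rho/2.
\end{equation}
Raising a count decreases its term on the left by at most $2$. Lowering a count decreases it by at most $2\rho$. As $\kappa/2-2s'\geq\Lambda/(2\gamma)$, we obtain
\begin{equation}\label{upper}
\sum_j\psi_j(\hat m_j)r_j\leq2\kappa I+2s-\frac{\Lambda\rho}{2\gamma}.
\end{equation}
To bound the left side from below, write $r_j=v_j+e_j(1+v_j)+q_j$, where
$$v_j=\min\left(3,\frac{\mu_j}{\hat m_j}-1\right),\qquad q_j=\left(\frac{m_j}{\hat m_j}-\frac{4m_j}{\mu_j}\right)_+.$$
The terms $e_j(1+v_j)$ contribute at least $-4\Delta$.

\emph{Step 2: the event.} Round each $v_j$ towards zero to a multiple $w_j$ of $1/J$. The vector $w$ is determined by the signs of the $4J^2$ affine functions $\mu_j-(1+k/J)m_j(\hat\theta)$, for integers $-J<k\leq3J$. By Lemma~\ref{count}, as $\hat\theta$ ranges over all positive vectors, $w$ ranges over a nonrandom family of at most $(3J)^{2I}$ vectors.

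For $u\geq0$, let
$$W_u=\{j\text{ deep}:\ 4m_j/\mu_j\leq u<m_j/\hat m_j\}.$$
The first inequality selects one of at most $J+1$ sets. The second says that $m_j(\theta-u\hat\theta)>0$, so it selects one of at most $(2J+1)^I$ sets. Thus $W_u$ also ranges over a nonrandom family of size at most $(3J)^{2I}$.

By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ all members $w$ and $W$ of the two families satisfy
\begin{align}
\sum_jw_j(\psi_j-\Psi_j)\left(\frac{\mu_j}{1+w_j}\right)&\geq-\Big(2\Lambda\sum_jw_j^2\Big)^{1/2},\label{event1}\\
\sum_{j\in W}\psi_j(\mu_j/4)&\geq\gamma|W|-(2\Lambda|W|)^{1/2}\geq-\frac{\Lambda}{2\gamma}.\label{event2}
\end{align}
The second line uses Lemma~\ref{drift}. This event depends only on the original counts, and we work on it from now on.

\emph{Step 3: the terms $v_j$.} Monotonicity gives $\psi_j(\hat m_j)v_j\geq\psi_j(\mu_j/(1+w_j))v_j$ for either sign of $v_j$. Replacing the last factor by $w_j$ costs at most $1/J$. Put $\Phi=\sum_j\phi_j(w_j)$. By (\ref{event1}), (\ref{phi}) and Lemma~\ref{drift},
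$$\sum_j\psi_j(\hat m_j)v_j\geq\frac\gamma8\Phi-(8\Lambda\Phi)^{1/2}-32\eps_+-1\geq\frac\gamma{16}\Phi-\frac{32\Lambda}\gamma-32\eps_+-1.$$
We have $d_j=d(1+v_j,1)$, because both sides equal $1$ when $v_j=3$. Hence $\Phi\geq\sum_j\phi_j(v_j)-1\geq L(\hat\theta)/4-1$.

\emph{Step 4: the terms $q_j$.} If $q_j>0$, then $\hat m_j<\mu_j/4$, so $\psi_j(\hat m_j)\geq\psi_j(\mu_j/4)$. For deep $j$ we have $q_j=\int_0^\rho1(j\in W_u)\,du$. Thus (\ref{event2}) gives
$$\sum_{j\text{ deep}}\psi_j(\hat m_j)q_j\geq\int_0^\rho\sum_{j\in W_u}\psi_j(\mu_j/4)\,du\geq-\frac{\Lambda\rho}{2\gamma}.$$
For shallow $j$, use $\psi_j(\hat m_j)\geq-\hat m_j/\lambda$ and $0\leq q_j\leq m_j/\hat m_j$. By (\ref{shallow}), these read types contribute at least $-C(\Delta+\eps_+)$.

When the lower bounds are inserted into (\ref{upper}), the terms in $\rho$ cancel. What remains is
$$\frac{\gamma}{64}L(\hat\theta)\leq2\kappa I+2s+\frac{32\Lambda}{\gamma}+2+C(\Delta+\eps_+).$$
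Since $1\leq\Lambda/\gamma\leq\kappa$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{onepass}]
Here $\lambda=1$. Define $\theta^\circ\in\Omega$ by $\theta_i^\circ=\max\{\theta_i,U/(NJ)\}$, and let $m_j^\circ=m_j(\theta^\circ)$. Then $0\leq m_j^\circ-m_j\leq1/J$. Put $h(r)=\min(r^2,|r|)$, $\ell=\ln(N+1)$ and $c_1=\gamma/320$, so that $4\ell\eta=c_1/J$.

\emph{Step 1: one read type.} We claim that for all $x>0$, with $r=(m_j^\circ-x)/(x+1)$,
\begin{equation}\label{pointwise}
\Psi_j(x)\,r\geq c_1\{\phi_j(d(x,\mu_j))+h(r)\}-C(|e_j|+\eps_j+1/J).
\end{equation}
Note that $\phi_j(d(x,\mu_j))\leq1$ and $-1<r\leq m_j^\circ$. For shallow $j$ the claim therefore follows from (\ref{shallow}). For deep $j$, put $e^\circ=m_j^\circ/\mu_j-1$, so that $|e^\circ|\leq|e_j|+1/J$.

Suppose that $x\geq\mu_j/4$, and let $v=\mu_j/x-1\in(-1,3]$. Then
$$r=\frac{x}{x+1}\{v+e^\circ(1+v)\},\qquad\frac12\leq\frac x{x+1}\leq1.$$
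Lemma~\ref{drift} gives $\Psi_j(x)r\geq\gamma\phi_j(v)/16-32\eps_j-4|e^\circ|$. Also $h(r)\leq4h(v)+4h(4e^\circ)\leq4v^2+16|e^\circ|$. By (\ref{phi}), the expression in braces in (\ref{pointwise}) is at most $20\phi_j(v)+16|e^\circ|$, and the claim follows.

Suppose that $x<\mu_j/4$, so that $\Psi_j(x)\geq\gamma$. If $|e^\circ|\leq1/2$, then $r\geq1/2$ and $\Psi_j(x)r\geq\gamma(1+r)/3$. If $|e^\circ|>1/2$, then $\Psi_j(x)r\geq\gamma(1+|r|)-3\geq\gamma(1+|r|)-6|e^\circ|$. Either bound implies (\ref{pointwise}).

\emph{Step 2: one update.} Write the linear term in step $t$ as $g_t\cdot\theta$, and let $j$ be the index drawn. The function $D_t$ is the Bregman divergence of the convex function $-\eta t\sum_{k\in V_t}\ln(m_k(\theta)+1)-4\sum_i\ln\theta_i$. First-order optimality of $\theta^{(t+1)}$ and the three-point identity give
\begin{equation}\label{three}
g_t\cdot(\theta^\circ-\theta^{(t)})\leq D_t(\theta^\circ,\theta^{(t)})-D_t(\theta^\circ,\theta^{(t+1)})+R_t,
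\end{equation}
where $R_t=g_t\cdot(\theta^{(t+1)}-\theta^{(t)})-D_t(\theta^{(t+1)},\theta^{(t)})$.

Let $p_k$ be the vector with entries $\theta_i^{(t)}a_{ik}/(m_k(\theta^{(t)})+1)$. These entries are nonnegative and sum to less than one. With $\psi=\psi_j(m_j(\theta^{(t)}))$, the number $R_t$ is the value at $u_i=\theta_i^{(t+1)}/\theta_i^{(t)}-1$ of the concave function
$$Q(u)=\psi\,p_j\cdot u-\eta t\sum_{k\in V_t}B(1+p_k\cdot u)-4\sum_iB(1+u_i),\qquad u\in(-1,\infty)^I.$$
We have $B(1+z)\geq z^2/4$ for $-1<z\leq1$. So for $\|u\|_\infty\leq1$,
$$Q(u)\leq\psi\,p_j\cdot u-\tfrac14u^THu\leq p_j^TH^{-1}p_j,\qquad H=\eta t\sum_{k\in V_t}p_kp_k^T+4\,\mathrm{Id}.$$
The middle expression is nonpositive when $\|u\|_\infty=1$. Since $Q(0)=0$, concavity gives $Q(u)\leq0$ when $\|u\|_\infty>1$. Hence $R_t\leq p_j^TH^{-1}p_j$ in all cases.

Taking a trace shows that $\sum_{k\in V_t}p_k^TH^{-1}p_k\leq I/(\eta t)$. Given the past, $j$ is uniform on $V_t$, and $|V_t|\geq J/2$. Thus
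\begin{equation}\label{stability}
\sum_{t=1}^T\E R_t\leq\sum_{t=1}^T\frac{2I}{\eta tJ}\leq CI\ell\ln(3J).
\end{equation}

\emph{Step 3: summation.} Let $r_{kt}=(m_k^\circ-m_k(\theta^{(t)}))/(m_k(\theta^{(t)})+1)$. Then $1+r_{kt}\geq1/(N+1)$. In this range $B(1+r)\leq4\ell h(r)$, because $B(1+r)\leq h(r)$ for $r\geq-1/2$ and $B(1+r)\leq\ell$ otherwise. Since $B\geq0$ and the sets $V_t$ decrease,
\begin{align*}
\sum_{t=1}^T\{D_t(\theta^\circ,\theta^{(t)})-D_t(\theta^\circ,\theta^{(t+1)})\}
&\leq D_1(\theta^\circ,\theta^{(1)})+\sum_{t=2}^T(D_t-D_{t-1})(\theta^\circ,\theta^{(t)})\\
&\leq4I\ln(NJ)+\frac{c_1}{J}\sum_{t=1}^T\sum_{k\in V_t}h(r_{kt}).
\end{align*}
Given the indices and counts used before step $t$, the unused counts keep their original laws. So the conditional mean of the left side of (\ref{three}) is
$$\frac1{|V_t|}\sum_{k\in V_t}\Psi_k(m_k(\theta^{(t)}))\,r_{kt}.$$
Bound this from below by (\ref{pointwise}), using $J/2\leq|V_t|\leq J$, and sum over $t$. The terms $h(r_{kt})$ cancel. Write $L_k(\theta')=\phi_k(d(m_k(\theta'),\mu_k))$. Since $V_T\subset V_t$ and $J/2\leq T\leq J$, we obtain from (\ref{stability})
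\begin{equation}\label{unused}
\E\sum_{k\in V_T}L_k(\hat\theta)\leq C\{\Delta+\eps_++I\ell\ln(3J)\}.
\end{equation}

\emph{Step 4: all read types.} Round each $L_k(\theta')\in[0,1]$ down to a multiple $w_k$ of $1/J$. The vector $w$ is determined by the signs of at most $2J^2$ affine functions of $\theta'$, so it takes at most $(3J)^{2I}$ values. The set $V_T$ is a uniformly random subset of a fixed size, at least $J/2$.

The mean of a convex function of a sample sum is no larger without replacement than with replacement \citep[Theorem~4]{Hoeffding1963}. Together with $e^{-z}\leq1-z/2$ on $[0,1]$, this gives $\E\exp(-\sum_{k\in V_T}w_k)\leq\exp(-\sum_kw_k/4)$ for each fixed $w$. By Jensen's inequality,
$$\E\max_w\Big\{\frac14\sum_{k=1}^Jw_k-\sum_{k\in V_T}w_k\Big\}\leq2I\ln(3J).$$
Therefore $\E L(\hat\theta)\leq4\,\E\sum_{k\in V_T}L_k(\hat\theta)+8I\ln(3J)+1$, and (\ref{unused}) proves the bound.

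\emph{Step 5: computation.} It is enough that, at $\theta^{(t+1)}\in\Omega$, the derivative of the objective along $\theta'-\theta^{(t+1)}$ is at most $1/J$ for every $\theta'\in\Omega$. This adds $1/J$ to (\ref{three}). In the variables $\theta/U$, the first and second derivatives of the objective on $\Omega$ are bounded by a polynomial in $I$, $J$ and $N$. So it suffices to maximize the objective to inverse polynomial accuracy. The ellipsoid method does this in a number of operations polynomial in $I$, $J$ and $\ln N$.
\end{proof}

\subsection*{Proof of the lower bounds}

\begin{proof}[Proof of Proposition~\ref{optimal}]
Part (a) follows from the triangle inequality for $d$ and from $d(m_j(\theta),\mu_j)\leq2u_j/\mu_j$.

For (b), take $\mu_j=\max\{m_j(\theta),m_j(\theta')\}$ and use $1-y\leq\min(1,-\ln y)$ for $0<y\leq1$.

For (c), give each of the first $I-1$ isoforms one read type of its own, and give all other read types to the last isoform. Take the nonzero sampling rates large enough that $\eps_+\leq1$. Let $U=e^2$ and $\theta_I=1$, and draw the other abundances independently and uniformly from $\{1,e^2\}$. With probability $1/4$, let the bias move the mean of the corresponding read type to its other possible value. Both values then have posterior probability at least $1/4$. Any estimate is at $d$-distance one from at least one of them, so the Bayes risk is at least $(I-1)/4$.
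\end{proof}

\begin{proof}[Proof of Proposition~\ref{necessary}]
First let $\kappa\leq k/10$, and use Example~\ref{trap}. Since $k(4M+1)\leq2k^2\leq J/50$, group $\mathsf A$ has at least $2J/3$ read types. Let $k_1$ be the number of biased $\mathsf E_l$. Markov's inequality applied to $k-k_1$ gives $\PP(k_1\geq k/8)\geq1/7$. Choose the depth so large that $\eps_+\leq1$, that $\lambda$ is below $1\%$ of every conditional mean, and that with probability at least $0.99$ all counts are within $1\%$ of their conditional means. Both events hold together with probability at least $1/8$.

Take the reference point $x=K^{-3}$, $y=1$, with $z_l=1$ if $\mathsf E_l$ is biased and $z_l=K^2$ otherwise. Consider the box in which each coordinate lies between $4/5$ and $5/4$ of its reference value. Throughout this box, each read type has a dominant isoform, and the other isoforms add at most $4/K$ times its contribution:
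\begin{itemize}
\item $x$ dominates the biased $\mathsf E_l$;
\item $y$ dominates $\mathsf A$, $\mathsf B$ and those $\mathsf D_l$ for which $\mathsf E_l$ is biased;
\item $z_l$ dominates $\mathsf C_l$, and also $\mathsf D_l$ and $\mathsf E_l$ if $\mathsf E_l$ is unbiased.
\end{itemize}
Hence $G_i$ is within $4J/K=0.004$ of $\kappa$ plus the sum of $\psi_j$ over the read types that $i$ dominates.

We assign anchors to each isoform. They are the biased $\mathsf E_l$ for $x$, and $\mathsf A$ for $y$. For $z_l$ they are $\mathsf C_l$ if $\mathsf E_l$ is biased, and $\mathsf D_l$ otherwise. The conditional mean of an anchor is within $1\%$ of its dominant term at the reference point. So the anchors of $i$ have $\psi_j=-1$ on the upper $i$-th face of the box and $\psi_j=1$ on the lower one.

The number of anchors exceeds $\kappa$ plus the number of other dominated read types by at least $1/4$. Indeed, in the four cases the excess is at least $k_1-\kappa$, $J/3-\kappa$, $M-\kappa$ and $2M-1-\kappa$. Thus $G_i<0$ on the upper face and $G_i>0$ on the lower face. The maximum of $F$ over the box is therefore interior, and it is a local maximum of $F$. There, the fitted rates in group $\mathsf B$ are below $2/3$ of the true rates. This gives $L(\hat\theta)\geq\lfloor J/6\rfloor\ln(3/2)\geq J/20$.

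Now let $\kappa>k/10$. Remove the groups $\mathsf D_l$ and $\mathsf E_l$, and give each $\mathsf C_l$ exactly $\lfloor k/10\rfloor$ read types. The function $F$ has a global maximum, because it tends to $-\infty$ when any abundance tends to zero. For each $z_l$ the corresponding $G_i$ is at least $\kappa-\lfloor k/10\rfloor>0$ everywhere, so $z_l=2U$ at the maximum. Hence $L(\hat\theta)\geq k\lfloor k/10\rfloor\geq I^2/30$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{hard}]
We use the following result of \citet{Bellare1993}, in the form stated by \citet{Arora1997}. For every constant $c'>1$, given $I$ subsets of a set of size $g$ and an integer $k\geq1$, it is NP-hard to distinguish between two cases: some $k$ of the subsets partition the set, or every cover uses more than $c'k$ subsets. Take $c'=3c$. We may assume that $I>3ck$ and that the subsets cover the set, since other instances are easy to decide.

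Create one isoform for each subset, with $R$ read types of its own. For each element, create $RI$ read types shared by the subsets that contain it. All nonzero sampling rates are one, and $J=RI(1+g)$. Put $U=8I^2gJ^2$ and $N=2IU$. Let $\mu_j=J^2$ for the first kind of read type and $\mu_j=U$ for the second. Then $\eps_+\leq2$. Choose $R$, polynomial in $Ig$, so large that $(I\ln(JN))^c+2\leq R$. The counts can be simulated in polynomial time to total variation error $1/10$.

Suppose that a partition exists. Give its members abundance $U$ and the other isoforms abundance $J^2$. Then
$$\sum_jd(m_j(\theta),\mu_j)\leq Rk+RIg\cdot IJ^2/U\leq R(k+1).$$
So with probability above $1/2$, the estimator has $L(\hat\theta)\leq cR(k+2)\leq3cRk$.

Select the subsets with $\hat\theta_i\geq eJ^2$. Each contributes $R$ to the error, so at most $3ck$ are selected. An uncovered element would have fitted rate at most $eIJ^2\leq U/e$, and would contribute $RI>3cRk$. The selected subsets therefore form a cover of size at most $3ck$. Such a cover can be checked in polynomial time, and none exists in the second case. This gives $\mathrm{NP}=\mathrm{RP}$.
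\end{proof}

\end{document}
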